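\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\es}{\emptyset}
\newcommand{\nt}{\mathit{not}\,}
\newcommand{\Soft}{\mathit{Soft}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Free}{\mathit{Free}}
\newcommand{\Keep}{\mathit{Keep}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\mrev}{\models_{\mathrm{rev}}}
\newcommand{\erev}{\equiv_{\mathrm{rev}}}
\newcommand{\mdel}{\models_{\mathrm{del}}}
\newcommand{\edel}{\equiv_{\mathrm{del}}}
\newcommand{\lex}{*_{\mathrm{lex}}}
\newcommand{\dep}{*_{\mathrm{dep}}}
\newcommand{\inter}{\dashv\vdash}
\newcommand{\Pw}{P\langle r\rangle}
\newcommand{\again}[2]{\medskip\noindent\textsc{#1}: #2}

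\title{The Strongest Structural Logic for Logic Program Revision\\ with Support and Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revision operators that see a logic program only up to strong equivalence cannot satisfy both support and preservation, and the known remedies treat the program rule by rule. We determine how much syntax these two properties require, for finite propositional generalised programs. We read preservation as the demand that rules involved in no conflict remain implied. We call a consequence relation a structural logic if it is sound for SE models and closed under substitution of literals and truth constants for atoms.

We prove that there is a strongest structural logic whose equivalent programs can be revised alike by an operator with support and preservation. It has a program-level model theory, consisting of SE models, soft SE models, and a dominance order on interpretations. Invariance under this logic is compatible with locality and with the remaining Katsuno--Mendelzon postulates. It is attained by a partial meet operator that runs in polynomial time with an NP oracle. It is also attained by an operator that weakens rules, commutes with renamings, and stays invariant under iteration.

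We then show where syntax becomes indispensable. Suppose that an operator only deletes rules, keeps those involved in no conflict, and either commutes with renamings or stays invariant under iteration. Among sound logics closed under renaming, the exact limit on satisfiable programs is then a second, weaker logic. On definite programs, that logic ignores nothing but tautologies.
\end{abstract}

\noindent\textbf{Keywords:} Logic Program, Belief Revision, Strong Equivalence, Support, Syntax Independence

\section{Introduction}
A knowledge base stays useful only if it can be corrected, and the theory of belief change studies how corrections should be made. In the AGM framework \cite{agm,km}, the outcome of a revision depends only on the logical content of the old beliefs. In the belief base framework \cite{nebel89,hansson94}, it may depend on how they are written down. For logic programs, logical content is usually identified with the set of \emph{SE models}, which characterises strong equivalence \cite{lpv,turner}. Delgrande et al.\ \cite{dstw} built revision operators on this basis.

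Such operators forget too much \cite{is,sl14}. Binnewies, Zhuang, Wang, and Stantic \cite{bzws} single out two properties that they lack. \emph{Support} says that an atom may be believed after a revision only if some rule gives a reason for it. \emph{Preservation} says that a rule which is not to blame for a conflict must stay in force. They respond with operators that work on the rules themselves. The following example shows why some syntax is needed, and suggests that not all of it is.

\begin{quote}
I believe that my door is locked and that the alarm is armed. Then a neighbour tells me that the door is open, $Q=\{\bot\leftarrow locked.\}$. If my beliefs were $P_1=\{locked.,\ armed.\}$, I should go on trusting the alarm. If they were $P_2=\{locked.,\ armed\leftarrow locked.\}$, I should not, although $P_1$ and $P_2$ are strongly equivalent. Now suppose that they were
\[P_3=\{locked.,\ \ locked;armed.,\ \ armed;\nt armed.,\ \ \bot\leftarrow\nt armed.\}.\]
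This program has three rules with no counterpart in $P_1$. Yet $Q$ gives me no reason to treat it differently from $P_1$, and we will see that no other input does.
\end{quote}

Which differences between programs must a revision operator respect? For the addition of rules, the corresponding question is answered by SE models. For revision, it was known that SE models retain too little and that individual rules retain enough. Slota and Leite \cite{sl11} argued that an operation which respects support has to look at the rules inside a program. It is not even clear that the question has a single answer, because two ways of identifying programs can each be harmless and yet be harmful together.

We show that it has a single answer among \emph{structural logics}. These are the consequence relations on programs that are sound for SE models and closed under substitution. We work with finite propositional programs and take preservation to mean that rules involved in no conflict remain implied. Our contributions are as follows.
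\begin{itemize}
\item We define a program-level consequence relation $\mrev$. We prove that a structural logic admits an invariant revision operator with support and preservation if and only if it is contained in $\mrev$ (Theorem~\ref{thm:main}). Necessity uses only answer sets and weak forms of the two properties.
\item We construct two operators that attain this limit, are local, and satisfy the remaining Katsuno--Mendelzon postulates. One is a partial meet operator in $\mathrm{FP}^{\mathrm{NP}}$. The other weakens rules, commutes with renamings, and stays invariant under iteration.
\item We consider operators that only delete rules and keep those involved in no conflict. If such an operator stays invariant under iteration, the limit is a weaker logic $\mdel$. If it commutes with renamings, the same limit applies on satisfiable programs, for every sound logic closed under renaming (Theorem~\ref{thm:del}).
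\item We obtain a complete classification of the eight combinations of these requirements, for structural logics closed under adding a fresh literal to all bodies (Corollary~\ref{cor:class}). We also derive an analogue of the first result for classical belief bases.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related} reviews related work. Section~\ref{sec:adapt} formalises the question. Section~\ref{sec:rev} treats $\mrev$ and the two operators, and Section~\ref{sec:del} treats $\mdel$. We discuss the results in Section~\ref{sec:disc} and conclude in Section~\ref{sec:concl}. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Logic Programming}
Let $\mathcal A=\{a_0,a_1,\dots\}$ be an infinite set of atoms. A \emph{rule} $r$ consists of four finite sets of atoms and is written
\[H^+(r);\ \nt H^-(r)\ \leftarrow\ B^+(r),\ \nt B^-(r).\]
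The head is a disjunction and the body a conjunction. An empty head is written $\bot$ and makes the rule a \emph{constraint}. The rule with four empty sets is also written $\bot$. A \emph{program} is a finite set of rules, and $At(P)$ is the set of atoms of $P$. A program is \emph{definite} if each rule has a single atom as its head and no negation.

An \emph{interpretation} is a finite set of atoms. An \emph{SE interpretation} is a pair $(X,Y)$ of interpretations with $X\subseteq Y$, and it is \emph{total} if $X=Y$. Such objects are \emph{over} $V$ if they use only atoms from $V$. We say that $(X,Y)$ \emph{breaks} $r$ if
\[H^+(r)\cap X=\es,\qquad H^-(r)\subseteq Y,\qquad B^+(r)\subseteq X,\qquad B^-(r)\cap Y=\es.\]
Then $Y\models r$ iff $(Y,Y)$ does not break $r$. The pair $(X,Y)$ is an \emph{SE model} of $r$ iff neither $(X,Y)$ nor $(Y,Y)$ breaks $r$. The sets $Mod(P)$ and $SE(P)$ contain the models and SE models common to all rules of $P$, and $P$ is \emph{satisfiable} if it has a model.

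We write $P\models_s Q$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_s Q$ for equality. A model $Y$ of $P$ is an \emph{answer set} if no $X\subset Y$ has $(X,Y)\in SE(P)$. The answer sets form the set $AS(P)$, and each is a subset of $At(P)$. We put
\[P[Y]=\{r\in P\mid Y\models r\}.\]

We will use canonical programs \cite{cf}. Let $V$ be finite, and let $S$ be a set of SE interpretations over $V$ such that $(X,Y)\in S$ implies $(Y,Y)\in S$. For each $(X,Y)\notin S$ over $V$, take the rule with $H^+=H^-=Y\setminus X$, $B^+=X$, and $B^-=V\setminus Y$. Over $V$, only $(X,Y)$ breaks this rule. The resulting program $Q_S$ therefore has exactly the SE models $S$ over $V$. It is fixed by every permutation of $V$ that fixes $S$.

\subsection{Belief Change}
A \emph{revision operator} maps programs $P,Q$ to a program $P*Q$ over $At(P\cup Q)$. We call it \emph{rational} if it satisfies the following postulates.
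\begin{enumerate}[(R1)]
\item $P*Q\models_s Q$.
\item If $P\cup Q$ is satisfiable, then $P*Q\equiv_s P\cup Q$.
\item If $Q$ is satisfiable, then so is $P*Q$.
\item If $Q\equiv_s R$, then $P*Q\equiv_s P*R$.
\item $(P*Q)\cup R\models_s P*(Q\cup R)$.
\item If $(P*Q)\cup R$ is satisfiable, then $P*(Q\cup R)\models_s(P*Q)\cup R$.
\end{enumerate}
These are the Katsuno--Mendelzon postulates as adapted in \cite{dstw}, except that (R4) does not let us replace the initial program $P$ by a strongly equivalent one. Our subject is what should stand in place of that requirement.

The \emph{compatible sets} of $P$ for $Q$ are the maximal $K\subseteq P$ such that $K\cup Q$ is satisfiable \cite{bzws}. They are the maximal sets of the form $P[Y]$ with $Y\models Q$. Their intersection $\Free(P,Q)$ consists of the \emph{free} rules, which take part in no minimal conflict with $Q$. For unsatisfiable $Q$ we put $\Free(P,Q)=P$. A \emph{partial meet} operator returns $Q$ together with the intersection of a nonempty selection of compatible sets. If $Q$ is unsatisfiable it returns $P\cup Q$, as do all operators constructed below.

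\section{Related Work}\label{sec:related}
The closest negative result is due to Slota and Leite \cite{sl14}. They prove that an update operator invariant under strong equivalence cannot respect both support and the usual update of facts. They proposed two finer equivalences \cite{sl11}. \emph{SR-equivalence} compares programs rule by rule, up to strong equivalence of single rules and up to tautologies. \emph{SMR-equivalence} also disregards rules implied by another single rule. They later introduced \emph{RE models}, which are the pairs that break no rule, and obtained update operators with support by working on the RE models of each rule separately \cite{sl17}. These results concern particular equivalences. Ours quantify over all logics of a general class.

Inoue and Sakama \cite{is} show that programs which behave alike under arbitrary additions and removals of rules differ only in tautologies. There the rules to be removed are named from outside, whereas in Section~\ref{sec:del} removals can only be triggered by conflicts. Binnewies et al.\ \cite{bzws} explain support and preservation through examples, and we supply the formal versions that we need. Kr\"umpelmann and Kern-Isberner \cite{kk} delete rules so as to restore answer sets rather than satisfiability.

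The two ingredients of our model theory are known. Soft SE models were used by Lee and Luo \cite{ll}, under the name of soft HT models, to study strong equivalence of weighted programs. We also borrow their use of choice rules. Ordering interpretations by the premises they satisfy goes back to premise semantics \cite{kratzer,lewis} and to early work on base revision \cite{nebel89}. Hansson \cite{hansson93} studied bases closed under disjunction. Obtaining the postulates from a total preorder is the method of \cite{km}, carried over to programs in \cite{si}. Our two rankings adapt linear base revision \cite{nebel98} and the layering used in System~Z \cite{pearl}. What is new, to the best of our knowledge, is that these ingredients mark the exact limit, together with the operators that attain it and the second limit for deleting operators.

\section{Adapting Syntax Independence}\label{sec:adapt}
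\subsection{Support and Preservation}
We use the following conditions on an operator.
\begin{description}
\item[(Sup)] If $Y\in AS(P*Q)$ and $a\in Y$, then some $r\in P\cup Q$ has $a\in H^+(r)$, $B^+(r)\subseteq Y\setminus\{a\}$, and $B^-(r)\cap Y=\es$.
\item[(Pres)] $P*Q\models_s\Free(P,Q)$.
\item[(WPres)] Let $K$ be the set of rules of $P$ that are individually satisfiable together with $Q$. If $(Y,Y)$ is the only SE model of $K\cup Q$ over $At(P\cup Q)$, then $AS(P*Q)=\{Y\}$.
\end{description}
(Sup) is support as in \cite{sl14}, with the proviso that an atom may not support itself. (Pres) is a semantic form of core-retainment \cite{hansson94}. (WPres) applies only when the repair is obvious and leaves a single possibility. Partial meet operators satisfy all three. The ensconcement operators of \cite{bzws} may discard free rules, so they need not satisfy the last two.

\begin{dfn}[Properties of Operators]
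An operator $*$ is
\begin{itemize}
\item \emph{adequate} if it satisfies (R1), (R3), (Sup), and (Pres);
\item \emph{founded} if each answer set of $P*Q$ is an answer set of some subset of $P\cup Q$;
\item \emph{syntax-preserving} if it satisfies (R3) and $\Free(P,Q)\cup Q\subseteq P*Q\subseteq P\cup Q$;
\item \emph{neutral} if $\pi(P*Q)\equiv_s\pi P*\pi Q$ for each \emph{renaming}, that is, permutation $\pi$ of $\mathcal A$;
\item \emph{local} if $(P_1\cup P_2)*(Q_1\cup Q_2)\equiv_s(P_1*Q_1)\cup(P_2*Q_2)$ whenever $Q_1,Q_2$ are satisfiable and $P_1\cup Q_1$ shares no atom with $P_2\cup Q_2$ (cf.\ \cite{parikh}).
\end{itemize}
\end{dfn}

\begin{lem}\label{lem:basic}
Adequate operators satisfy (WPres), founded operators satisfy (Sup), and syntax-preserving operators are adequate and founded.
\end{lem}

\subsection{Logics of Programs}
\begin{dfn}[Logic]
A \emph{logic} is a relation $\vdash$ between programs and rules such that:
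\begin{enumerate}[(L1)]
\item if $r\in P$, then $P\vdash r$;
\item if $P\vdash s$ for all $s\in R$, and $R\vdash r$, then $P\vdash r$;
\item if $P\vdash r$, then $P\models_s r$.
\end{enumerate}
We write $P\inter P'$ if each program derives all rules of the other.
\end{dfn}

A logic is monotonic, and $P\vdash r$ implies $P\inter P\cup\{r\}$. Conversely, consider any refinement $\equiv$ of strong equivalence that survives adding the same rules to both sides. It is the relation $\inter$ of a logic, namely the one with $P\vdash r$ iff $P\equiv P\cup\{r\}$. A stronger logic identifies more programs and so retains less syntax.

A \emph{substitution} $\sigma$ maps each atom to an atom $b$, a literal $\nt b$, or one of $\top,\bot$. To form $\sigma r$, replace the atoms and simplify. If a head literal becomes true or a body literal becomes false, the rule \emph{disappears}. Otherwise the constants are dropped, and each $\nt\nt b$ moves to the other side of the arrow as $\nt b$. The program $\sigma P$ consists of the rules that do not disappear. For a fresh atom $g$, the \emph{guarded} rule $r^g$ and program $P^g$ arise by adding $\nt g$ to every body.

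\begin{dfn}[Structural Logic]
A logic is \emph{structural} if $P\vdash r$ implies $\sigma P\vdash\sigma r$ for every substitution $\sigma$ under which $r$ does not disappear. It is \emph{closed under renaming} if this holds for all renamings. It is \emph{closed under guards} if $P\vdash r$ implies $P^g\vdash r^g$ for all $g\notin At(P\cup\{r\})$.
\end{dfn}

Structurality is the usual requirement that inferences be valid by their form \cite{ls}, restricted here to the syntax of rules. By Lemma~\ref{lem:subst} in the appendix, SE consequence, RE consequence, and the logics of SR- and SMR-equivalence are all structural.

\begin{dfn}[Invariance]
An operator is \emph{$\vdash$-invariant} if $P\inter P'$ implies $AS(P*Q)=AS(P'*Q)$ for all $Q$. It is \emph{iteratively $\vdash$-invariant} if $P\inter P'$ implies
\[AS(P*Q_1*\dots*Q_k)=AS(P'*Q_1*\dots*Q_k)\]
for all $k\ge1$ and all $Q_1,\dots,Q_k$, with brackets to the left. Invariance \emph{on satisfiable programs} restricts the condition to satisfiable $P,P'$.
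\end{dfn}

These notions are weak on purpose, since we use them as hypotheses of the limiting theorems. Our constructions satisfy stronger versions.

\section{Revision Models}\label{sec:rev}
\subsection{The Revision Logic}
The SE models of a program say nothing about the interpretations that violate it. A revision may have to move to such an interpretation. It then needs to know how that interpretation compares with others, and what can still be derived in it.

\begin{dfn}[Revision Models]
The \emph{soft SE models} and the \emph{dominance order} of $P$ are
\[\Soft(P)=\{(X,Y)\mid (X,Y)\in SE(P[Y])\},\qquad \Dom(P)=\{(Z,Y)\mid P[Z]\subseteq P[Y]\}.\]
We write $Z\le_P Y$ for $(Z,Y)\in\Dom(P)$, and $<_P$ for the strict part. We put $P\mrev r$ iff
\[SE(P)\subseteq SE(r),\qquad \Soft(P)\subseteq\Soft(r),\qquad \Dom(P)\subseteq\Dom(r).\]
\end{dfn}

Each of the three sets is the intersection of the corresponding sets for the rules of $P$. So this is a program-level semantics in the same sense as the SE semantics. The induced equivalence $P\erev P'$ holds iff all three sets agree. Note also that $SE(P)=\{(X,Y)\in\Soft(P)\mid Y\models P\}$.

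\begin{prop}\label{prop:rev}
The relation $\mrev$ is a structural logic that is closed under guards.
\end{prop}

\begin{ex}\label{ex:rev}
We have $\{a.\}\erev\{a;\nt a.,\ \bot\leftarrow\nt a.\}$. Also, $n$ facts are equivalent to the $2^n-1$ nonempty disjunctions of them. Hence $P_1\erev P_3$ in the introduction.

On the other hand, $\{a.\}\not\mrev(a\leftarrow b)$. The interpretations $\es$ and $\{b\}$ are tied for $\{a.\}$, and only the first satisfies $a\leftarrow b$. Nor does $P_2\mrev armed$ hold, since $(\es,\{armed\})\in\Soft(P_2)$.
\end{ex}

Our first theorem says that no structural logic can go further.

\begin{thm}\label{thm:nec}
Let $\vdash$ be a structural logic. If some $\vdash$-invariant operator satisfies (Sup) and (WPres), then ${\vdash}\subseteq{\mrev}$. If $\vdash$ is also closed under guards, invariance on satisfiable programs suffices.
\end{thm}

The proof uses only the sets $AS(P*Q)$. It therefore applies equally to approaches that return answer sets instead of a program. By Example~\ref{ex:rev}, it excludes every structural logic in which a rule implies all its weakenings. This covers SE consequence, RE consequence, and the logic of SMR-equivalence.

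Much of the conclusion holds without closure under substitution.

\begin{prop}\label{prop:robust}
Let $*$ satisfy (WPres).
\begin{enumerate}[a)]
\item If $*$ is founded and $AS(P*Q)=AS(P'*Q)$ for all $Q$, then $\Soft(P)=\Soft(P')$.
\item Let $\vdash$ be a logic closed under renaming, and let $*$ be $\vdash$-invariant on satisfiable programs. If $P$ is satisfiable, $P\vdash r$, and $P[Y]=P[Z]$, then $Y\models r$ iff $Z\models r$.
\end{enumerate}
\end{prop}

Closure under renaming alone does not, however, yield a strongest logic.

\begin{prop}\label{prop:nogreatest}
There are two logics closed under renaming, each with an adequate invariant operator, such that no logic containing both has one.
\end{prop}

\subsection{Lexicographic Revision}
To attain the limit, we have to choose among compatible sets without looking at the rules. Rule priorities and rule counts are not determined by the revision models. We therefore use the interpretations themselves as priorities. Let $Z_j$ be the interpretation whose \emph{code} $\sum_{a_i\in Z_j}2^i$ equals $j$.

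\begin{dfn}[Lexicographic Revision]
The \emph{$P$-profile} of $Y$ is the infinite bit sequence whose $j$th entry is $1$ iff $Z_j\le_P Y$. For satisfiable $Q$, let $Y$ be a model of $Q$ with the lexicographically greatest profile, and put $P\lex Q=P[Y]\cup Q$.
\end{dfn}

Two interpretations have the same profile iff they satisfy the same rules of $P$. So there are finitely many profiles, and the outcome is well defined.

\begin{thm}\label{thm:lex}
The operator $\lex$ is a rational and local partial meet operator. It is computable in polynomial time with an NP oracle. If $P\erev P'$, then $P\lex Q\equiv_s P'\lex Q$ for all $Q$.
\end{thm}

Thus one operator can preserve syntax in its output and still be purely semantic in its behaviour.

\subsection{Depth Revision}
The operator $\lex$ depends on an enumeration of the atoms, and its outcomes on equivalent programs agree only up to $\equiv_s$. We remove both defects by keeping consequences of rules instead of the rules themselves. For a nonempty set $M$ of interpretations, let
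\begin{align*}
\Keep(P,M)&=\{r\text{ over }At(P)\mid P\mrev r\text{ and }M\subseteq Mod(r)\},\\
\Up(M)&=\{Y\mid Y_0\le_P Y\text{ for some }Y_0\in M\}.
\end{align*}

\begin{lem}\label{lem:keep}
The program $W=\Keep(P,M)$ has $Mod(W)=\Up(M)$, $\Soft(W)=\Soft(P)$, and $\Dom(W)=\{(Z,Y)\mid Z\le_P Y\text{ or }Y\in\Up(M)\}$.
\end{lem}

\begin{dfn}[Depth Revision]
The \emph{depth} of $Y$ is the largest $k$ for which there is a chain $Y<_P Y_1<_P\dots<_P Y_k$. For satisfiable $Q$, let $M$ be the set of its models of least depth, and put $P\dep Q=\Keep(P,M)\cup Q$.
\end{dfn}

\begin{thm}\label{thm:dep}
The operator $\dep$ is rational, adequate, founded, local, and neutral. If $P\erev P'$, then $P\dep Q\erev P'\dep Q$ for all $Q$.
\end{thm}

Together, Theorems~\ref{thm:nec}, \ref{thm:lex}, and~\ref{thm:dep} give our main result.

\begin{thm}\label{thm:main}
For a structural logic $\vdash$, the following are equivalent.
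\begin{enumerate}[(1)]
\item Some $\vdash$-invariant operator satisfies (Sup) and (WPres).
\item Some $\vdash$-invariant partial meet operator is adequate, rational, local, and in $\mathrm{FP}^{\mathrm{NP}}$.
\item Some iteratively $\vdash$-invariant operator is adequate, rational, local, and neutral.
\item ${\vdash}\subseteq{\mrev}$.
\end{enumerate}
\end{thm}

The limit is the same if revision is meant to restore answer sets, as in \cite{kk}.

\begin{prop}\label{prop:coh}
There is a founded, iteratively $\mrev$-invariant operator satisfying (R1), (R3), and (WPres) such that $P*Q$ has an answer set whenever $R\cup Q$ has one for some $R\subseteq P$. Moreover, $P*Q\erev P\cup Q$ whenever $P\cup Q$ has an answer set.
\end{prop}

The outcomes of $\dep$ can be exponentially large. For operators that introduce no new atoms, as ours do not, this is the price of neutrality.

\begin{thm}\label{thm:size}
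Let $*$ be adequate and neutral, and suppose that $P\erev P'$ always implies $P*Q\equiv_s P'*Q$. For every $n\ge2$ there are programs $P_n,Q_n$ of total size $O(n^2)$ such that $P_n*Q_n$ has at least $2^n$ rules.
\end{thm}

\section{Limits of Syntax-Preserving Revision}\label{sec:del}
The operator $\lex$ is syntax-preserving, while $\dep$ is neutral and iteratively invariant. We now show that syntax preservation cannot be combined with either of the other two properties without weakening the logic. We also determine how far it must be weakened.

\begin{dfn}[Deletion Logic]
Let $\Pw=\{s\in P\mid Mod(r)\subseteq Mod(s)\}$. We put $P\mdel r$ iff $\Pw\models_s r$, and write $\edel$ for the induced equivalence.
\end{dfn}

So $r$ may be derived only from rules that hold in every model of $r$. For instance, $\bot\leftarrow a$ follows from $\{\bot\leftarrow a,b.,\ \bot\leftarrow a,\nt b.\}$, but $a;b$ does not follow from $\{a.,\ b.\}$.

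\begin{prop}\label{prop:del}
\begin{enumerate}[a)]
\item The relation $\mdel$ is a structural logic closed under guards, and ${\mdel}\subset{\mrev}\subset{\models_s}$.
\item Deciding $P\mdel r$ and deciding $P\mrev r$ are both coNP-complete.
\item Definite programs are $\edel$-equivalent iff they have the same rules, apart from rules whose head occurs in their body.
\end{enumerate}
\end{prop}

The next theorem does not assume structurality.

\begin{thm}\label{thm:del}
Let $\vdash$ be a logic and $*$ a syntax-preserving operator.
\begin{enumerate}[a)]
\item If $*$ is iteratively $\vdash$-invariant, then ${\vdash}\subseteq{\mdel}$.
\item If $\vdash$ is closed under renaming, and $*$ is neutral and $\vdash$-invariant on satisfiable programs, then $P\vdash r$ implies $P\mdel r$ for every satisfiable $P$.
\end{enumerate}
Both bounds are attained. The \emph{full meet} operator $P*_\cap Q=\Free(P,Q)\cup Q$ is syntax-preserving and neutral, and $P\edel P'$ implies $P*_\cap Q\edel P'*_\cap Q$.
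\end{thm}

The two parts rest on the same idea. Iteration lets us confront a program with all models of $r$, one after another. Symmetry lets us confront disjoint copies of the program with all those models at once. In either case, only rules of $\Pw$ can survive.

\begin{cor}\label{cor:class}
Let $\vdash$ be a structural logic closed under guards. Choose any of the three requirements of syntax preservation, neutrality, and iterative $\vdash$-invariance. An adequate $\vdash$-invariant operator with the chosen properties exists iff $\vdash$ is contained in the logic given in Table~\ref{tbl}.
\end{cor}

\begin{table}[ht]
\centering
\caption{The strongest logic for each combination of requirements}\label{tbl}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Requirements & Logic & Attained by\\
\hline
None, or syntax preservation alone & $\mrev$ & $\lex$\\
Neutrality, iteration, or both & $\mrev$ & $\dep$\\
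Syntax preservation with neutrality, iteration, or both & $\mdel$ & $*_\cap$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
Two conclusions can be drawn. First, support and preservation do not force an operator to treat a program rule by rule. The failure of SE-based revision comes from the choice of models, and the two additions in $\mrev$ are exactly what a structural semantics needs. Dominance pairs are forced by preservation alone. Soft SE models are forced by preservation and support together.

Second, the need for rule-level syntax arises from the decision to revise by deleting rules. Once such an operator is iterated or treats all atoms alike, it can abstract from very little. On definite programs it can abstract only from tautologies, under the hypotheses of Theorem~\ref{thm:del}. This gives a formal justification for the view of belief states taken in \cite{bzws}, and shows where that view can be relaxed.

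The argument also locates the boundary between belief bases and belief sets in classical propositional logic. Here we read (L1)--(L3), (R1), (R3), and (Pres) with finite sets of formulas and classical consequence.

\begin{cor}\label{cor:classical}
Let $\vdash$ be a logic on classical bases that is closed under uniform substitution and has $\{\varphi\}\vdash\psi$ for all equivalent $\varphi,\psi$. The following are equivalent.
\begin{enumerate}[(1)]
\item Some operator with (R1), (R3), and (Pres) gives equivalent outcomes on interderivable bases.
\item Whenever $B\vdash\varphi$, the formula $\varphi$ is a tautology or is equivalent to a formula built from members of $B$ by $\wedge$ and $\vee$.
\end{enumerate}
\end{cor}

Thus the disjunctive closure studied in \cite{hansson93} can be extended by conjunctions, and essentially no further.

\section{Conclusion}\label{sec:concl}
We asked which programs a revision operator with support and preservation can treat as the same. Among structural logics, the answer is the revision logic, and operators attaining it can be rational and local. For syntax-preserving operators that are iterated, or that are neutral and applied to satisfiable programs, the answer is the deletion logic.

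Our results concern the revision of propositional programs. We have not determined the corresponding limits for contraction, for programs with variables, or for operators that may discard free rules. Each of these would be a natural continuation.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{thm}{0}

\again{Lemma~\ref{lem:basic}}{Implications between the properties of operators.}
\begin{proof}
Let $*$ be adequate, and assume the hypothesis of (WPres). Then $K$ is the only compatible set, so $P*Q\models_s K\cup Q$. As $P*Q$ is satisfiable and is over $At(P\cup Q)$, its only SE model over these atoms is $(Y,Y)$. Hence $AS(P*Q)=\{Y\}$.

Next let $Y\in AS(R)$ with $R\subseteq P\cup Q$, and let $a\in Y$. Then $(Y\setminus\{a\},Y)$ breaks some $r\in R$ that $(Y,Y)$ does not break. This forces $a\in H^+(r)$, so $r$ is as required by (Sup). The last claim now follows from the definitions.
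\end{proof}

Given a substitution $\sigma$, fix a finite set $V$ containing the atoms of the rules to which it is applied. For an SE interpretation $(X,Y)$, let $X^\sigma$ contain those $a\in V$ for which $\sigma(a)=\top$, or $\sigma(a)\in X$, or $\sigma(a)=\nt b$ with $b\notin Y$. Define $Y^\sigma$ in the same way, with $\sigma(a)\in Y$ in the middle clause.

\begin{lem}\label{lem:subst}
The pair $(X^\sigma,Y^\sigma)$ breaks $r$ iff $r$ does not disappear and $(X,Y)$ breaks $\sigma r$.
\end{lem}
\begin{proof}
Compare the conditions for breaking, one occurrence of an atom $a$ at a time. If $\sigma(a)$ is an atom, they coincide. If $\sigma(a)$ is a constant, the condition on $a$ either always fails, and the rule disappears, or always holds, and the occurrence is dropped.

Let $\sigma(a)=\nt b$. An occurrence in $H^+$ or $B^-$ demands $b\in Y$, and it becomes an occurrence of $b$ in $H^-$. An occurrence in $H^-$ or $B^+$ demands $b\notin Y$, and it becomes an occurrence of $b$ in $B^-$. So the conditions coincide again.
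\end{proof}

\again{Proposition~\ref{prop:rev}}{$\mrev$ is a structural logic closed under guards.}
\begin{proof}
(L1)--(L3) hold because the three sets are intersections over rules. By Lemma~\ref{lem:subst}, $(X,Y)$ lies in $SE(\sigma P)$ or $\Soft(\sigma P)$ iff $(X^\sigma,Y^\sigma)$ lies in $SE(P)$ or $\Soft(P)$, respectively. Likewise, $Z\le_{\sigma P}Y$ iff $Z^\sigma\le_P Y^\sigma$. This gives structurality.

Let $P\mrev r$. If $g\in Y$, then $(X,Y)$ breaks no guarded rule. If $g\notin Y$, it breaks $s^g$ iff it breaks $s$. So the inclusions for $SE$ and $\Soft$ carry over to $P^g$ and $r^g$. Now let $Z\le_{P^g}Y$ and $Z\models r^g$. We need $Y\models r^g$ and may assume $g\notin Y$. If $g\in Z$, then $Y\models P$, and so $Y\models r$. If $g\notin Z$, then $Z\le_P Y$ and $Z\models r$, and again $Y\models r$.
\end{proof}

\again{Theorem~\ref{thm:nec}}{(Sup), (WPres), and invariance under a structural logic $\vdash$ imply ${\vdash}\subseteq{\mrev}$.}
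\begin{proof}
Let $P\vdash r$ and fix an atom $p$. By (L3), $SE(P)\subseteq SE(r)$.

\emph{Dominance.} Suppose that $Z\le_P Y$, $Z\models r$, and $Y\not\models r$. Let $\sigma$ map the atoms of $Y\cap Z$ to $\top$, those of $Z\setminus Y$ to $p$, those of $Y\setminus Z$ to $\nt p$, and all others to $\bot$. Let $\nu$ map $p$ to $\nt p$. Apply $\sigma$ and then $\nu$. The resulting rules are over $\{p\}$ and have empty $H^+$ and $B^+$. So they are among
\[\bot,\qquad t=(\nt p\leftarrow\nt p),\qquad u=(\bot\leftarrow\nt p),\qquad v=(\nt p\leftarrow).\]
By Lemma~\ref{lem:subst}, the image of a rule $s$ is true in $\es$ iff $Z\models s$, and is true in $\{p\}$ iff $Y\models s$. Only $v$ is true in $\es$ and false in $\{p\}$. Hence $r$ becomes $v$, and no rule of $P$ does. By structurality and monotonicity, $\{\bot,t,u\}\vdash v$.

The substitution $\nu$ fixes $\bot$ and $t$ and exchanges $u$ and $v$. Therefore $\{\bot,t,v\}\vdash u$, and the two programs are interderivable. Revise them by $Q=\{p;\nt p.\}$. By (WPres), the first has the single answer set $\{p\}$ and the second has the single answer set $\es$. This contradicts invariance.

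\emph{Soft SE models.} Suppose that $(X,Y)\in\Soft(P)\setminus\Soft(r)$. Let $\sigma$ map $X$ to $\top$, $Y\setminus X$ to $p$, and all other atoms to $\bot$. By Lemma~\ref{lem:subst}, $r$ does not disappear and $(\es,\{p\})\in\Soft(\sigma P)\setminus\Soft(\sigma r)$. Also $\sigma P\inter\sigma P\cup\{\sigma r\}$.

Take $Q=\{\bot\leftarrow\nt p.\}$. The rule $\sigma r$ is true in $\{p\}$ and is broken by $(\es,\{p\})$. So (WPres) gives $\{p\}\in AS((\sigma P\cup\{\sigma r\})*Q)$. By invariance, $\{p\}\in AS(\sigma P*Q)$. By (Sup), $\sigma P$ contains a rule with $p\in H^+$ and an empty body. That rule is true in $\{p\}$ and is broken by $(\es,\{p\})$, a contradiction.

If $\vdash$ is closed under guards, guard each of the interderivable programs above with a fresh atom $g$, and add $\bot\leftarrow g$ to $Q$. The guarded programs are interderivable and have the model $\{g\}$. The applications of (WPres) and (Sup) go through as before.
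\end{proof}

\again{Proposition~\ref{prop:robust}}{Soft SE models and ties are forced without substitution.}
\begin{proof}
a) Total pairs are always soft SE models, so let $X\subset Y$. Take $Q=Q_S$ for $S=\{(X,Y),(Y,Y)\}$ over $At(P\cup P')\cup Y$. If $(X,Y)\notin\Soft(P)$, then (WPres) gives $Y\in AS(P*Q)$. If $(X,Y)\in\Soft(P)$, then every subset of $P\cup Q$ with model $Y$ has the SE model $(X,Y)$. Foundedness then gives $Y\notin AS(P*Q)$. The same holds for $P'$.

b) Suppose that $Y\models r$ and $Z\not\models r$, and restrict both to $At(P\cup\{r\})$. Let $P',r',Y',Z'$ be copies over disjoint atoms. The programs $P\cup P'\cup\{r\}$ and $P\cup P'\cup\{r'\}$ are satisfiable and are both interderivable with $P\cup P'$.

Put $U=Y\cup Z'$ and $U'=Z\cup Y'$. These interpretations satisfy the same rules of $P\cup P'$. Only $U$ satisfies $r$, and only $U'$ satisfies $r'$. Revise by $Q_S$ for $S=\{(U,U),(U',U')\}$. By (WPres), the outcomes have the answer sets $U$ and $U'$, respectively, and no others. This contradicts invariance.
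\end{proof}

A \emph{ranking} for $P$ is a total preorder on interpretations, with finitely many classes, that contains $\le_P$ and whose strict part contains $<_P$. Given a ranking for each $P$, let $M(P,Q)$ be the set of greatest models of $Q$.

\begin{lem}\label{lem:rank}
An operator is rational, adequate, and founded if, for all $P$ and $Q$,
\begin{equation}\label{eq:rank}
SE(P*Q)=\{(X,Y)\in\Soft(P)\cap SE(Q)\mid Y\in M(P,Q)\}.
\end{equation}
It is also local if $M(P_1\cup P_2,Q_1\cup Q_2)=M(P_1,Q_1)\cap M(P_2,Q_2)$ under the hypotheses of locality.
\end{lem}
\begin{proof}
Total pairs lie in $\Soft(P)$, so (R1), (R3), and (R4) are immediate. If $P\cup Q$ is satisfiable, then $M(P,Q)=Mod(P\cup Q)$, which gives (R2). The set $M(P,Q)\cap Mod(R)$ is contained in $M(P,Q\cup R)$, and equals it when nonempty. This gives (R5) and (R6).

Let $Y\in M(P,Q)$. Then $P[Y]$ is a compatible set, so it contains $\Free(P,Q)$. The SE models of $P*Q$ with second component $Y$ are those of $P[Y]\cup Q$. This gives (Pres) and foundedness, and hence (Sup). The last claim holds because $\Soft$ and $SE$ turn unions into intersections.
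\end{proof}

\again{Theorem~\ref{thm:lex}}{Properties of $\lex$.}
\begin{proof}
If $Z\le_P Y$, the profile of $Z$ is entrywise at most that of $Y$. If $Z<_P Y$, they differ at the position of $Y$. So profiles define a ranking. All $Y\in M(P,Q)$ have the same set $K=P[Y]$, and $K$ is the compatible set with the greatest profile. Hence $\lex$ is a partial meet operator.

By maximality, every model $Y'$ of $K\cup Q$ has $P[Y']=K$. Thus $Mod(K\cup Q)=M(P,Q)$, and \eqref{eq:rank} holds. Rationality follows from Lemma~\ref{lem:rank}. The right-hand side of \eqref{eq:rank} depends on $P$ only through $\Soft(P)$ and $\Dom(P)$, which gives invariance.

\emph{Locality.} Let $P=P_1\cup P_2$, $V_i=At(P_i\cup Q_i)$, and $M_i=M(P_i,Q_i)$. Membership in $M_i$ depends only on $V_i$. So $M_1\cap M_2$ is nonempty, and its members have the same $P$-profile. Let $Y\in M_1\cap M_2$, and let $Y'$ be a model of $Q_1\cup Q_2$ outside $M_1\cap M_2$. Then $P[Y]\ne P[Y']$. Let $Z$ be the first position at which their $P$-profiles differ. We must show that $Z\le_P Y$.

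Suppose not. Then $Z\le_P Y'$ and, say, $Z\not\le_{P_1}Y$. At position $Z\cap V_1$, the $P_1$-profile of $Y$ has $0$ and that of $Y'$ has $1$. Since $Y\in M_1$, there is an earlier position $W_1$ with $W_1\le_{P_1}Y$ and $W_1\not\le_{P_1}Y'$.

The $P_2$-profile of $Y'$ has $1$ at position $Z\cap V_2$. Since $Y\in M_2$, there is a position $W_2$, no later than $Z\cap V_2$, with $W_2\le_{P_2}Y$. Intersecting $W_i$ with $V_i$ keeps these properties, so assume $W_i\subseteq V_i$. Codes add over disjoint sets, so $W=W_1\cup W_2$ comes before $Z$. But $W\le_P Y$ and $W\not\le_P Y'$, contrary to the choice of $Z$.

\emph{Computation.} Let $Q$ be satisfiable and put $K_0=\es$. Let $K_{j+1}=K_j\cup P[Z_j]$ if this is satisfiable together with $Q$, and $K_{j+1}=K_j$ otherwise. By induction, the models of $K_j\cup Q$ are the models of $Q$ whose first $j$ profile entries are lexicographically greatest. For $Y\in M(P,Q)$, every $K_j$ is therefore contained in $P[Y]$. Equality is reached once $Y$ itself has occurred as some $Z_j$.

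The sequence changes at most $|P|$ times. Given $K_j$, each earlier $P[Z_i]$ is either contained in $K_j$ or unsatisfiable together with $K_j\cup Q$. So the next change is made by the $Z$ of least code such that $P[Z]\not\subseteq K_j$ and $K_j\cup P[Z]\cup Q$ is satisfiable. This condition is in NP, and the least such $Z$ is a subset of $At(P)$. An NP oracle thus finds it bit by bit, or reports that there is none.
\end{proof}

\begin{lem}\label{lem:c}
If $Y\not\models P$, there is a constraint $c_Y$ over $At(P)$ such that $P\mrev c_Y$, and such that $Z\not\models c_Y$ iff $Z\le_P Y$.
\end{lem}
\begin{proof}
Let $A=At(P\setminus P[Y])$ and $c_Y=(\bot\leftarrow A\cap Y,\ \nt(A\setminus Y))$. A rule that is false in $Y$ is false in $Z$ iff $Z$ agrees with $Y$ on the atoms of that rule. Hence $Z\le_P Y$ iff $Z\cap A=Y\cap A$, which holds iff $Z\not\models c_Y$.

Transitivity of $\le_P$ gives $\Dom(P)\subseteq\Dom(c_Y)$. Every SE interpretation is a soft SE model of a constraint. Finally, no model $Z$ of $P$ has $Z\le_P Y$, so $SE(P)\subseteq SE(c_Y)$.
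\end{proof}

\again{Lemma~\ref{lem:keep}}{The revision models of $W=\Keep(P,M)$.}
\begin{proof}
By definition, $\Soft(P)\subseteq\Soft(W)$ and $\Dom(P)\subseteq\Dom(W)$. Members of $M$ satisfy $W$, and hence so do all $Y\in\Up(M)$. For such $Y$, every pair $(Z,Y)$ lies in $\Dom(W)$.

Let $Y\notin\Up(M)$. Then $Y\not\models P$, since $M$ is nonempty. Every member of $M$ satisfies $c_Y$, so $c_Y\in W$. Thus $Y\not\models W$. If $Z\not\le_P Y$, then $c_Y$ also shows that $(Z,Y)\notin\Dom(W)$.

Finally, let $(X,Y)\notin\Soft(P)$. Then $(X,Y)$ breaks some $s\in P[Y]$, and there is an atom $h\in H^+(s)\cap Y$. Form $s'$ by adding $\nt h$ to the head of $s$. The rule $s'$ is true in every interpretation and is broken by $(X,Y)$. Any pair $(X',Y')$ that breaks $s'$ also breaks $s$ and has $h\in Y'$, so it lies outside $\Soft(s)$. Hence
\[SE(P)\subseteq\Soft(P)\subseteq\Soft(s')=SE(s').\]
As $\Dom(s')$ contains all pairs, $s'\in W$. Therefore $(X,Y)\notin\Soft(W)$.
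\end{proof}

\again{Theorem~\ref{thm:dep}}{Properties of $\dep$.}
\begin{proof}
Preferring smaller depth defines a ranking. For $M=M(P,Q)$ we have $\Up(M)\cap Mod(Q)=M$. So Lemma~\ref{lem:keep} gives \eqref{eq:rank}, and Lemma~\ref{lem:rank} applies. The definition commutes with renamings.

If $P\erev P'$, the two programs give the same $M$. By Lemma~\ref{lem:keep}, $\Keep(P,M)\erev\Keep(P',M)$, and adding $Q$ keeps the equivalence. For unsatisfiable $Q$, the outcomes are $P\cup Q\erev P'\cup Q$.

If $P_1$ and $P_2$ share no atom, the poset of sets $(P_1\cup P_2)[Y]$ is the product of the posets for $P_1$ and $P_2$. The longest chain above a point of a product has as its length the sum of the two component lengths. So depths add. As $Q_1$ and $Q_2$ constrain separate components, the sum is least iff both summands are least. Locality follows from Lemma~\ref{lem:rank}.
\end{proof}

\again{Theorem~\ref{thm:main}}{The four conditions are equivalent.}
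\begin{proof}
By Lemma~\ref{lem:basic}, each of (2) and (3) implies (1). Theorem~\ref{thm:nec} shows that (1) implies (4). Under (4), $P\inter P'$ implies $P\erev P'$. Then Theorem~\ref{thm:lex} gives (2), and Theorem~\ref{thm:dep}, applied repeatedly, gives (3).
\end{proof}

\again{Proposition~\ref{prop:nogreatest}}{Closure under renaming does not yield a strongest logic.}
\begin{proof}
Let $P\vdash^+r$ if $r\in P$, or if $r=(\bot\leftarrow a)$ and $P$ contains both $\bot$ and $\bot\leftarrow\nt a$. This is a logic closed under renaming. Let $P^\circ$ be $P$ without the rules obtainable by the second clause. Interderivable programs have the same $P^\circ$, so the operator $P*Q=P^\circ\lex Q$ is invariant. It clearly satisfies (R1), (R3), and (Sup).

For satisfiable $Q$, write the outcome as $P^\circ[Y]\cup Q$. All its models satisfy the same rules of $P^\circ$ as $Y$ does. Each removed rule $\bot\leftarrow a$ is the classical negation of a rule of $P^\circ$, so they also satisfy the same rules of $P$. Hence $P[Y]$ is a compatible set. The outcome implies $P[Y]$, because the removed rules are constraints. This gives (Pres).

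Define $\vdash^-$ by exchanging the roles of $\bot\leftarrow a$ and $\bot\leftarrow\nt a$. The same argument applies to it. A logic containing both makes $\{\bot,\ \bot\leftarrow p.\}$ and $\{\bot,\ \bot\leftarrow\nt p.\}$ interderivable. By (WPres), revision by $\{p;\nt p.\}$ separates them.
\end{proof}

\again{Proposition~\ref{prop:coh}}{Restoring answer sets.}
\begin{proof}
Let $C=\{Y\mid Y\in AS(P[Y]\cup Q)\}$. This set is determined by $\Soft(P)$ and $SE(Q)$. If $Y\in AS(R\cup Q)$ with $R\subseteq P$, then $R\subseteq P[Y]$, and so $Y\in C$.

If $C=\es$, put $P*Q=P\dep Q$. Otherwise let $M$ be the set of members of $C$ of least depth, and put $P*Q=\Keep(P,M)\cup Q$. In the second case, Lemma~\ref{lem:keep} gives $AS(P*Q)=C\cap\Up(M)=M\ne\es$. Thus the operator is founded, satisfies (R1) and (R3), and restores answer sets as claimed. It respects $\erev$ by the argument for $\dep$.

Under the hypothesis of (WPres), $P[Y]=K$ and $Y\in C$. Any other $Y'\in C$ is over $At(P\cup Q)$ and has $P[Y']\subset K$, so $M=\{Y\}$. Finally, if $P\cup Q$ has an answer set, then $M\subseteq Mod(P)$. In that case $P\subseteq\Keep(P,M)$, and so $\Keep(P,M)\erev P$.
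\end{proof}

\again{Theorem~\ref{thm:size}}{Neutral operators invariant up to $\equiv_s$ need $2^n$ rules.}
\begin{proof}
Let $P_n$ consist of the facts for the atoms of $V=\{x_1,y_1,\dots,x_n,y_n\}$, and let
\[Q_n=\{\bot\leftarrow x_i,y_i,x_j,y_j\mid i<j\}.\]
All interpretations below are over $V$, so that $\le_{P_n}$ is inclusion. Call a maximal model of $Q_n$ \emph{full}. A full set contains both atoms of one pair and exactly one atom of every other pair.

Let $Y$ be a model of $Q_n$ that is not full. By Lemma~\ref{lem:c}, $P_n\erev P_n\cup\{c_Y\}$, and every full set satisfies $c_Y$. Every model of $Q_n$ has a full superset, which satisfies at least the same rules of $P_n\cup\{c_Y\}$. So $c_Y$ is free. By (Pres) and invariance, $Y$ is not a model of $P_n*Q_n$. By (R1) and (R3), this program therefore has a model, and all its models are full.

Permuting the pairs and exchanging atoms within pairs fixes $P_n$ and $Q_n$, and these renamings act transitively on the full sets. By neutrality, every full set is a model of $P_n*Q_n$.

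Each of the $2^n$ sets $T$ with exactly one atom from each pair falsifies some rule of $P_n*Q_n$. That rule mentions every $a\in V\setminus T$, since it is true in the full set $T\cup\{a\}$. Hence it is false only in subsets of $T$. Different sets $T$ thus need different rules.
\end{proof}

\again{Proposition~\ref{prop:del}}{Properties of $\mdel$.}
\begin{proof}
a) (L1) and (L3) are clear. For (L2), each $s\in R\langle r\rangle$ has $P\langle s\rangle\subseteq\Pw$. Thus $\Pw\models_s R\langle r\rangle\models_s r$. Substitutions and guards preserve classical consequence and SE consequence, by Lemma~\ref{lem:subst} and the proof of Proposition~\ref{prop:rev}. So they preserve $\mdel$.

Let $P\mdel r$. If $Z\models r$ and $Z\le_P Y$, then $\Pw\subseteq P[Z]\subseteq P[Y]$, and so $Y\models r$. If $(X,Y)\in\Soft(P)$ and $Y\models r$, then $\Pw\subseteq P[Y]$, and so $(X,Y)\in SE(r)$. Hence $P\mrev r$. The inclusions are strict, as shown by $\{a.,\ b.\}\mrev(a;b)$ and $\{a.\}\models_s(a\leftarrow b)$.

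b) The set $\Pw$ is computable in polynomial time, since rules are classically clauses. A counterexample to either relation is a pair of interpretations over $At(P\cup\{r\})$. This gives membership in coNP.

Given a CNF formula, let $r=(\bot\leftarrow\nt g)$ for a fresh atom $g$. For each clause, let $P$ contain the constraint whose body is $\nt g$ together with the complements of the literals of that clause. Then $\Pw=P$, so by a) the three consequence relations agree on this instance. They hold iff the formula is unsatisfiable.

c) No pair breaks a rule whose head occurs in its body, so such rules follow from every program. Let $r=(h\leftarrow B)$ with $h\notin B$, and suppose that $P\mdel r$ for a definite $P$. The interpretation $B$ falsifies $r$, so it falsifies some $s=(h'\leftarrow B')$ in $\Pw$. Thus $B'\subseteq B$ and $h'\notin B$. As $B'$ falsifies $s$, it falsifies $r$, which gives $B'=B$. As $B\cup\{h\}$ satisfies $r$, it satisfies $s$, which gives $h'=h$. Hence $r\in P$.
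\end{proof}

\again{Theorem~\ref{thm:del}}{The limit for syntax-preserving operators.}
\begin{proof}
For a) and b), suppose that $P\vdash r$ but $\Pw\not\models_s r$. Then $r$ is satisfiable, since otherwise $\Pw=P$, contrary to (L3). Let $V=At(P\cup\{r\})$, and let $Y_0,\dots,Y_{k-1}$ be the models of $r$ over $V$. Thus $\Pw=\bigcap_iP[Y_i]$. Choose $(X,T)\in SE(\Pw)\setminus SE(r)$ over $V$. If $T\not\models r$, we may and do take $X=T$. If $T\models r$, then $X\subset T$.

a) Take a fresh atom $g$ and put
\[Q_i=\{\bot\leftarrow\nt g\}\cup\{\bot\leftarrow g,\nt a\mid a\in Y_i\}\cup\{\bot\leftarrow g,a\mid a\in V\setminus Y_i\}.\]
Its only model over $V\cup\{g\}$ is $Y_i\cup\{g\}$. So every program $R$ over these atoms has a single compatible set, and $R*Q_i=R[Y_i\cup\{g\}]\cup Q_i$. Revising $P$ by $Q_0,\dots,Q_{k-1}$ therefore yields
\[\Pw\cup\{\bot\leftarrow\nt g\}\cup G,\]
where $G$ consists of constraints with $g$ in the positive body. Starting from $P\cup\{r\}$ yields the same program with $r$ added.

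Now revise by $Q=Q_S$ for $S=\{(X,T),(T,T),(Y_0,Y_0)\}$ over $V\cup\{g\}$. The rule $\bot\leftarrow\nt g$ is false in all models of $Q$, and all other rules are true in $Y_0$. So the outcomes are $\Pw\cup G\cup Q$ and $\Pw\cup\{r\}\cup G\cup Q$. If $T\not\models r$, then $T$ is an answer set of the first only. If $T\models r$, it is an answer set of the second only. This contradicts iterative invariance.

b) Here $P$ is satisfiable, so by (L3) we may assume $Y_0\models P$. Take $k$ disjoint copies of $V$, indexed modulo $k$, and let $\pi$ shift copy $i$ to copy $i+1$. Let $\hat P$ be the union of the $k$ copies of $P$, and $\hat P'$ the union of the $k$ copies of $P\cup\{r\}$. These programs are satisfiable, interderivable, and fixed by $\pi$.

Let $U_j$ be the interpretation that has $Y_{i-j}$ in copy $i$, for every $i$. Obtain $T_j$ and $X_j$ from $U_j$ by replacing the $Y_0$ in copy $j$ with $T$ and $X$, respectively. Let $Q=Q_S$ over the union of the copies, where
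\[S=\{(U_j,U_j),\ (T_j,T_j),\ (X_j,T_j)\mid 0\le j<k\}.\]
The renaming $\pi$ raises every index $j$ by one, so it fixes $Q$.

Let $R$ be $\hat P$ or $\hat P'$. Since $Y_0\models P\cup\{r\}$, we have $R[T_j]\subseteq R[U_j]$. So every compatible set has the form $R[U_j]$. In particular, all copies of $r$ are free in $\hat P'$, and they belong to $\hat P'*Q$.

The program $R*Q$ is satisfiable and lies between $Q$ and $R\cup Q$. It therefore has some $U_j$ as a model. By neutrality, it has every $U_j$ as a model. A rule of $R$ that is retained is thus a copy of a rule true in all of $Y_0,\dots,Y_{k-1}$. Consequently, $\hat P*Q$ contains, besides $Q$, only copies of rules of $\Pw$. The program $\hat P'*Q$ contains, besides $Q$, only such copies and the copies of $r$.

If $T\not\models r$, all members of $S$ are total. Then $T_0$ is an answer set of $\hat P*Q$, but it is not a model of $\hat P'*Q$.

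If $T\models r$, then $(X_0,T_0)\in SE(\hat P*Q)$, so $T_0$ is not an answer set of $\hat P*Q$. But $T_0$ is a model of $\hat P'*Q$, and each pair $(X_j,T_j)$ is excluded by the $j$th copy of $r$. So $T_0$ is an answer set of $\hat P'*Q$. Both cases contradict invariance.

\emph{Full meet.} The operator $*_\cap$ is clearly syntax-preserving and neutral. Let $P\edel P'$. By Proposition~\ref{prop:del}, the orders $\le_P$ and $\le_{P'}$ coincide. Let $N$ be the set of models of $Q$ that are maximal in this order. In either program, the free rules are those true throughout $N$.

If $r\in\Free(P',Q)$, then $\Pw\subseteq\Free(P,Q)$ and $\Pw\models_s r$. Hence $\Free(P,Q)\mdel r$. By symmetry the two sets of free rules are $\edel$-equivalent, and adding $Q$ keeps them so.
\end{proof}

\again{Corollary~\ref{cor:class}}{The classification in Table~\ref{tbl}.}
\begin{proof}
The first two rows follow from Theorem~\ref{thm:main}. In the third row, sufficiency and the case of iteration follow from Theorem~\ref{thm:del}. In the case of neutrality, let $P\vdash r$. Then $P^g\vdash r^g$ and $P^g$ is satisfiable, so $P^g\mdel r^g$ by part b) of that theorem. Substituting $\bot$ for $g$ gives $P\mdel r$.
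\end{proof}

\again{Corollary~\ref{cor:classical}}{The limit for classical bases.}
\begin{proof}
Define $B[Y]$ and $\le_B$ as for programs. Assume (1), and let $B\vdash\varphi$. Suppose that $Z\le_B Y$, $Z\models\varphi$, and $Y\not\models\varphi$. Substitute $\top$ on $Y\cap Z$, $p$ on $Y\setminus Z$, $\neg p$ on $Z\setminus Y$, and $\bot$ elsewhere. Up to equivalence, the members of $B$ become $\bot$, $\top$, or $p$, while $\varphi$ becomes $\neg p$.

Thus $\{\bot,\top,p\}\vdash\neg p$. Substituting $\neg p$ for $p$ gives $\{\bot,\top,\neg p\}\vdash p$. These two bases are interderivable, yet their revisions by $\top$ are consistent and imply $p$ and $\neg p$, respectively. This is a contradiction.

So the models of $\varphi$ are closed upwards under $\le_B$. Hence $\varphi$ is equivalent to the disjunction of the formulas $\bigwedge B[Z]$ with $Z\models\varphi$. If one of these conjunctions is empty, $\varphi$ is a tautology. If the disjunction is empty, $\varphi$ is equivalent to $\bigwedge B$ by (L3). This proves (2).

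Conversely, under (2), interderivable bases have the same dominance order. Return a formula whose models are the models of the input of least depth. Each of these satisfies a compatible set, so the operator is as required by (1).
\end{proof}

\begin{thebibliography}{99}
\bibitem{agm} C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson. 1985. On the logic of theory change: Partial meet contraction and revision functions. \emph{Journal of Symbolic Logic} 50(2).
\bibitem{bzws} S.~Binnewies, Z.~Zhuang, K.~Wang, and B.~Stantic. 2017. Syntax-preserving belief change operators for logic programs. arXiv:1703.04912.
\bibitem{cf} P.~Cabalar and P.~Ferraris. 2007. Propositional theories are strongly equivalent to logic programs. \emph{Theory and Practice of Logic Programming} 7(6).
\bibitem{dstw} J.~P. Delgrande, T.~Schaub, H.~Tompits, and S.~Woltran. 2013. A model-theoretic approach to belief change in answer set programming. \emph{ACM Transactions on Computational Logic} 14(2).
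\bibitem{hansson93} S.~O. Hansson. 1993. Changes of disjunctively closed bases. \emph{Journal of Logic, Language and Information} 2(4).
\bibitem{hansson94} S.~O. Hansson. 1994. Kernel contraction. \emph{Journal of Symbolic Logic} 59(3).
\bibitem{is} K.~Inoue and C.~Sakama. 2004. Equivalence of logic programs under updates. In \emph{Logics in Artificial Intelligence}, LNCS 3229.
\bibitem{km} H.~Katsuno and A.~O. Mendelzon. 1991. Propositional knowledge base revision and minimal change. \emph{Artificial Intelligence} 52(3).
\bibitem{kratzer} A.~Kratzer. 1981. Partition and revision: The semantics of counterfactuals. \emph{Journal of Philosophical Logic} 10(2).
\bibitem{kk} P.~Kr\"umpelmann and G.~Kern-Isberner. 2012. Belief base change operations for answer set programming. In \emph{Logics in Artificial Intelligence}, LNCS 7519.
\bibitem{ll} J.~Lee and M.~Luo. 2019. Strong equivalence for LP$^{\mathrm{MLN}}$ programs. In \emph{ICLP 2019}, EPTCS 306.
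\bibitem{lewis} D.~Lewis. 1981. Ordering semantics and premise semantics for counterfactuals. \emph{Journal of Philosophical Logic} 10(2).
\bibitem{lpv} V.~Lifschitz, D.~Pearce, and A.~Valverde. 2001. Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic} 2(4).
\bibitem{ls} J.~{\L}o\'s and R.~Suszko. 1958. Remarks on sentential logics. \emph{Indagationes Mathematicae} 20.
\bibitem{nebel89} B.~Nebel. 1989. A knowledge level analysis of belief revision. In \emph{KR 1989}.
\bibitem{nebel98} B.~Nebel. 1998. How hard is it to revise a belief base? In \emph{Handbook of Defeasible Reasoning and Uncertainty Management Systems}, Vol.~3.
\bibitem{parikh} R.~Parikh. 1999. Beliefs, belief revision, and splitting languages. \emph{Logic, Language and Computation} 2.
\bibitem{pearl} J.~Pearl. 1990. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{TARK 1990}.
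\bibitem{si} N.~Schwind and K.~Inoue. 2013. Characterization theorems for revision of logic programs. In \emph{LPNMR 2013}, LNCS 8148.
\bibitem{sl11} M.~Slota and J.~Leite. 2011. Back and forth between rules and SE-models. In \emph{LPNMR 2011}. Extended version: arXiv:1102.5385.
\bibitem{sl14} M.~Slota and J.~Leite. 2014. The rise and fall of semantic rule updates based on SE-models. \emph{Theory and Practice of Logic Programming} 14(6).
\bibitem{sl17} M.~Slota and J.~Leite. 2017. Exception-based knowledge updates. arXiv:1706.00585.
\bibitem{turner} H.~Turner. 2003. Strong equivalence made easy: Nested expressions and weight constraints. \emph{Theory and Practice of Logic Programming} 3(4).
\end{thebibliography}
\end{document}
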